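# The Price of Appointments in the Dynamic Traveling Repairman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic traveling repairman problem (DTRP), one vehicle serves Poisson demands that are uniformly distributed in a square. As the load $\rho$ tends to one, the optimal mean system time has order $(1-\rho)^{-2}$ for every fixed service time distribution with finite variance. We study the same system when each customer must be told on arrival when service will begin, and we prove three pairs of bounds that match up to constant factors.

If service times are unknown in advance and have finite, positive variance, the smallest possible mean error of the promised times has order $(1-\rho)^{-1/2}$. This order is attained together with a system time of optimal order.

If service times are known on arrival and every promise must be kept exactly, the classical law fails. The optimal system time has order $(1-\rho)^{-2}\log\frac1{1-\rho}$ for constant service times. It has order $(1-\rho)^{-9/4}$ for service times with an exponential moment and a bounded density that is bounded away from zero on some interval.

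**Key words.** Dynamic routing, traveling repairman, appointments, heavy traffic, online packing.

## Introduction

The DTRP of Bertsimas and van Ryzin [9, 10] is the basic queueing model of vehicle routing. Its best known conclusion is that travel changes the heavy traffic behavior of a queue. Writing $\varepsilon=1-\rho$, the system time grows like $\varepsilon^{-2}$ instead of $\varepsilon^{-1}$, and the variability of the service times drops out of the leading term of the bounds. The policies that attain this order collect demands first and route them later. A customer who calls a repairman, however, expects to be told during the call when he will come. Three situations are common:

1. In repair work, the length of a job is discovered only on site.
2. In installation or bulk delivery, lengths vary but can be read from the order.
3. In inspections and meter exchanges, all jobs have the same length.

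We add this one requirement to the DTRP and determine its cost in each situation. Let $T$ be the mean system time, and let $D$ be the mean absolute difference between the promised and actual starts of service. The service time distribution is fixed and $\varepsilon\to0$.

| Service times | Requirement | Optimal order | Theorems |
|---|---|---|---|
| Unknown, with finite positive variance | $T<\infty$ | $D\asymp\varepsilon^{-1/2}$ | 1, 4 |
| Known, with a regular density | $D=0$ | $T\asymp\varepsilon^{-9/4}$ | 2, 6 |
| Constant | $D=0$ | $T\asymp\varepsilon^{-2}\log(1/\varepsilon)$ | 3, 5 |

In the last two rows every promise is kept exactly. A density is *regular* if it is bounded, is bounded away from zero on some interval, and has an exponential moment. Exponential and uniform densities are regular.

The first result says that promises can be much more accurate than the central limit theorem suggests. About $\varepsilon^{-2}$ services take place while a customer waits, and their total length fluctuates by $\varepsilon^{-1}$. The error can nevertheless be held to the fourth root of the wait, and no lower.

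The other two results come from combining travel with commitment. Without travel, first come first served keeps exact promises with system time $O(\varepsilon^{-1})$. Without promises, the order is $\varepsilon^{-2}$. With both, the exponent depends on the service time distribution. The reason is that a calendar with short trips grows in many separate pieces, and any two pieces must eventually be joined by a job that fits between them in location and in length. We show that a fraction at least of order $1/(T\varepsilon^2)$ of the jobs play this role. With a bounded density they waste time of order $T^{-1/3}$ each. Only $O(\varepsilon)$ time per job is available, and this gives the exponent $9/4$.

Earlier analyses of the DTRP do not, to our knowledge, cover promises made on arrival. The order $\varepsilon^{-2}$ was established in [10]. Policies with $T\sim\beta^2\lambda/(2\varepsilon^2)$, where $\beta$ is the traveling salesman constant and $\lambda$ the arrival rate, appear in [11, 18]. Pavone et al. [17] consider deadlines set by the customers. Cachon, Cetin and Yu [12] let the vehicle serve customers from a distance. Their lower bound, like our first one, examines the travel needed to reach recent arrivals.

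Booking of times and windows for routed service has been studied mainly through optimization models and heuristics [3, 6, 20]. Due date quotation without travel is analyzed in [13]. The closest combinatorial models are online sorting and online TSP [1, 2, 7], in which arriving points are placed irrevocably in an array. There, travel does not use up room in the array and positions do not expire. Both features are essential to our lower bounds.

Our policies adapt several familiar devices: slots released at short notice, as in medical clinics [16], base stock replenishment, the matching of items to leftover space in bin packing [19], and matching over dyadic scales [4].

Section 1 collects the tools we use, and Section 2 defines the model. Section 3 derives the lower bounds. Section 4 constructs policies that attain them, and Section 5 concludes.

## 1 Probabilistic and Queueing Background

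**Reflected Random Walks**

Suppose $E[\xi_n\mid\xi_0,\dots,\xi_{n-1}]\le-a<0$ and $E\xi_n^2\le v$. Let $Y_n=\max_{0\le l\le n}\sum_{i=l}^{n-1}\xi_i$. Squaring $Y_{n+1}=(Y_n+\xi_n)^+$ and summing, as in Kingman [14], gives

$$\frac1N\sum_{n<N}EY_n\le\frac v{2a}.\tag{1}$$

**Renewal Counts**

Let $s_1,s_2,\dots$ be i.i.d. and nonnegative, with mean $\bar s$ and finite positive variance. Let $\nu=\#\{k\ge1:s_1+\dots+s_{k-1}\le\tau\}$. Lorden's inequality [15] and the renewal central limit theorem give constants $C,c_0>0$ such that, for large $\tau$,

$$E\nu\le\tau/\bar s+C,\qquad\inf_mE|\nu-m|\ge c_0\sqrt\tau.\tag{2}$$

**Paths Through Poisson Points**

For a Poisson process of intensity $n$ in the unit square, there is a random variable $R\ge0$ such that, simultaneously for all paths,

$$\text{points visited}\le6\sqrt n\,(\text{path length})+R,\qquad ER\le\log(1+6n).\tag{3}$$

This is a standard first moment bound (compare [5]). Let $Z$ be the sum of $\exp(k-6\sqrt n\sum_j|y_{j+1}-y_j|)$ over all sequences $y_1,\dots,y_k$ of distinct points. Then $EZ\le en\sum_{k\ge1}(2\pi e/36)^{k-1}\le6n$, and we may take $R=\log(1+Z)$.

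We also use the theorem of Beardwood, Halton and Hammersley [8]: the shortest tour through all the points has expected length $(\beta+o(1))\sqrt n$.

**Poisson Arrivals in Predictable Sets**

Give each arrival of a rate $\lambda$ Poisson process an independent mark. Suppose that a set of marks, of probability $\pi_t$, is determined by the history before $t$. The expected number of arrivals in $[0,H]$ whose mark lies in the current set is $\lambda E\int_0^H\pi_t\,dt$. If always $\pi_t\le\bar\pi$, then after any stopping time the conditional probability of seeing no such arrival for time $h$ is at least $e^{-\lambda\bar\pi h}$.

## 2 Problem Definition and Notation

A vehicle moves at unit speed in the unit square, which is initially empty. Demands arrive in a Poisson process of rate $\lambda$. Demand $i$ has arrival time $a_i$, a uniform location $x_i$, and a duration $s_i$ with distribution $F$ and mean $\bar s>0$. Locations and durations are independent of each other and of the arrival times. Service takes place at $x_i$ and is not interrupted. We put $\rho=\lambda\bar s$ and $\varepsilon=1-\rho$.

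At time $a_i$ a policy announces a *promise* $p_i\ge a_i$. Service actually begins at time $b_i$, and the wait is $W_i=b_i-a_i$. A policy may use the entire observed history, randomize, idle and change course. It cannot reject demands or foresee arrivals. Durations are *hidden* if $s_i$ is learned only by performing the service, and *revealed* if it is learned at $a_i$. A policy is *exact* if $b_i=p_i$ for all $i$ almost surely.

For nonnegative quantities $z_i$, write

$$\langle z_i\rangle=\limsup_{H\to\infty}\frac1{\lambda H}E\sum_{a_i\le H}z_i.$$

The system time is $T=\langle W_i+s_i\rangle$ and the promise error is $D=\langle|b_i-p_i|\rangle$. A policy is *stable* if $T<\infty$.

Throughout, $F$ is fixed and $\varepsilon$ is sufficiently small. Positive constants $c$ and $C$ depend only on $F$ and may change from line to line. Terms $o(H)$ refer to $H\to\infty$ with the policy and $\varepsilon$ fixed.

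Consider a stable policy, and let $N(H)$ be the number of demands present at time $H$. Each of them either arrived after $H-\sqrt H$ or has system time at least $\sqrt H$, so $EN(H)=o(H)$. For any $y$, the unfinished work is at most $yN(H)+\sum_{a_i\le H}s_i1\{s_i>y\}$. Its mean is therefore also $o(H)$. If $I[t,t']$ denotes the time in $[t,t']$ not spent in service, we obtain

$$E\,\#\{i:b_i\le H\}=\lambda H-o(H),\qquad EI[0,H]=\varepsilon H+o(H).\tag{4}$$

## 3 Lower Bounds for Policies That Make Promises

### 3.1 A Lower Bound on the Promise Error

Suppose durations are hidden and have finite positive variance, and fix a stable policy. We will show that fluctuations in the pace of service must be absorbed either by errors or by serving very recent arrivals, which are expensive to reach.

For a window $(t,t+\tau]$, define the following counts.

- $J_t$ is the number of services that start in the window.
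- $Y_t$ is the number of these whose demand also arrived in the window.
- $m_t$ is the number of demands with $a_i\le t<b_i$ and $p_i\le t+\tau$.
- $Z_t$ is the number of demands with $\min(p_i,b_i)\le t+\tau<\max(p_i,b_i)$.

Then $|J_t-Y_t-m_t|\le Z_t$.

The durations of the services started after $t$ are i.i.d. and independent of the history at $t$. Form $\nu$ from them as in (2). Then $J_t\le\nu$, and $\nu$ is independent of $m_t$. Hence

$$c_0\sqrt\tau\le E|\nu-m_t|\le E(\nu-J_t)+EY_t+EZ_t.$$

Average over $t\in[0,H]$ and let $H\to\infty$. By (4), the average of $EJ_t$ tends to $\lambda\tau$ and that of $EI[t,t+\tau]$ tends to $\varepsilon\tau$. The vehicle travels at most $I[t,t+\tau]$ in the window, so (3), applied to the arrivals of the window, bounds $Y_t$. Finally, demand $i$ contributes at most $|b_i-p_i|$ to $\int Z_t\,dt$. It follows that

$$c_0\sqrt\tau\le\frac{\varepsilon\tau}{\bar s}+C+\Big[6\sqrt\lambda\,\varepsilon\tau^{3/2}+\log(1+6\lambda\tau)\Big]+\lambda D.\tag{5}$$

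Take $\tau=c_0\sqrt{\bar s}/(12\varepsilon)$. The first term in brackets is at most half the left side, and the other terms apart from $\lambda D$ are $o(\sqrt\tau)$. This proves our first theorem.

**Theorem 1** *If durations are hidden and have finite positive variance, every stable policy has $D\ge c\,\varepsilon^{-1/2}$.*

The same argument explains why we measure the mean error here. Suppose each demand is instead given an interval that contains $b_i$ with certainty. Choose $s^+>\bar s$ with $P(s_i\ge s^+)>0$. The number of demands waiting at $t$ whose intervals end by $t+\tau$ is at most $\nu$ and is independent of $\nu$. It is therefore at most $\tau/s^++1$.

Every other demand counted in $J_t-Y_t$ has an interval containing $t+\tau$. Averaging as before, $(\lambda-1/s^+)\tau-1$ is at most the bracket in (5) plus $\lambda$ times the mean interval length. Taking $\tau$ to be a small multiple of $\varepsilon^{-2}$ shows that guaranteed intervals have mean length at least $c\,\varepsilon^{-2}$, the order of the wait itself.

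### 3.2 The Structure of an Exact Calendar

In the rest of Section 3, durations are revealed and positive, and the policy is stable and exact. Put $h=10T$.

Number the demands with $b_i\le H$ in order of service. The time between the end of one service and the start of the next is a *link*. Its length is at least the distance between the two demands. A demand is *near* if its wait is at most $h$. It is a *closer* if it arrived later than both its predecessor and its successor. Let $\Gamma$ be the number of near closers whose successor starts by time $H$.

Set $r=10\varepsilon/\lambda$ and $\theta=1/(10\pi\lambda r^2)$. Call a link *good* if both its demands are near and their arrival times differ by at least $\theta$. A link that is not good falls in one of three classes. Up to $o(H)$, their expected sizes are bounded as follows.

- At most $\lambda H/5$ links have a demand that is not near, by Markov's inequality.
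- At most $\lambda H/10$ links are longer than $r$, by (4).
- At most $\lambda H\cdot\lambda\theta\pi r^2=\lambda H/10$ links join demands that arrived within distance $r$ and time $\theta$ of each other, since this bounds the expected number of all such pairs.

Thus the number $G$ of good links has $EG\ge\lambda H/2$ for large $H$.

We now compare two estimates of the total variation of the sequence $w_j=\min(W_j,h)$. Since

$$W_{j+1}-W_j=(b_{j+1}-b_j)-(a_{j+1}-a_j)$$

and the increments of $b_j$ sum to at most $H$, the variation is at least $\theta G-H$.

Over links with $a_{j+1}>a_j$, the increases of $w_j$ total at most $H$. The remaining links form maximal runs along which arrival times decrease and waits increase. Along one run $w_j$ rises by at most $h$, and it does not rise at all unless the first demand of the run is near. That demand is a closer, unless it is the first demand served. So the total increase of $w_j$ is at most $H+h(1+\Gamma)$, and the total decrease exceeds the total increase by at most $h$.

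Together these estimates give $\theta G\le3H+h(3+2\Gamma)$. Since $\theta$ has order $\varepsilon^{-2}$, for large $H$ we have

$$E\Gamma\ge\frac{cH}{\varepsilon^2h}.\tag{6}$$

In particular $h\ge c\,\varepsilon^{-2}$, because $E\Gamma\le\lambda H$.

A *gap* at time $t$ is the closed interval between two services that are consecutive among those booked before $t$. These two demands *border* the gap. A later booking inside a gap splits it in two.

### 3.3 Durations with a Bounded Density

Suppose $F$ has a density bounded by $\bar f$, and define $\delta$ by $\lambda\pi\bar fh\delta^3=1/2$. The *waste* of a closer is the total length of its two links. Two closers are never adjacent. By (4), the expected number of closers counted in $\Gamma$ with waste above $\delta$ is therefore at most $\varepsilon H/\delta+o(H)$.

Consider a near closer that arrives at time $t$ and has waste at most $\delta$. It is booked into a gap that meets $[t,t+h]$, say of length $g$. Its duration must lie in $[g-\delta,g]$, and its location must be within $\min(\delta,g)$ of the demand that precedes the gap. For a given gap, an arrival has both properties with probability at most $\pi\bar f\min(\delta,g)^3$.

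We sum this over the gaps that meet $[t,t+h]$, for $t\le H-h$. All but at most two of them lie inside $[t,t+h]$. If such a gap never receives a booking, it is part of $I[t,t+h]$, and we use $\min(\delta,g)^3\le\delta^2g$. Otherwise, the last demand ever booked inside it is a near closer. Writing $\Gamma_t$ for the number of closers counted in $\Gamma$ that start in $[t,t+h]$, we have on every sample path

$$\sum_{\text{gaps}}\min(\delta,g)^3\le2\delta^3+\delta^2I[t,t+h]+\delta^3\Gamma_t.$$

The left side is determined by the history before $t$. We may therefore multiply by $\lambda\pi\bar f$ and integrate to bound the expected number of closers with small waste. Arrivals after $H-h$ contribute $o(H)$, and $\int\Gamma_t\,dt\le h\Gamma$. Hence

$$E\Gamma\le\frac{\varepsilon H}\delta+\frac Hh+\frac{\varepsilon H}{2\delta}+\frac12E\Gamma+o(H).$$

Comparison with (6) gives $c\,\varepsilon^{-2}\le2+3\varepsilon h/\delta\le2+C\varepsilon h^{4/3}$. We have proved the following.

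**Theorem 2** *If durations are revealed and have a bounded density, every exact policy has $T\ge c\,\varepsilon^{-9/4}$.*

### 3.4 Constant Durations

Now suppose that every duration equals $\bar s$. We may assume $T\le\varepsilon^{-2}\log(1/\varepsilon)$. Put $r=20\varepsilon/\lambda$ and $L=\varepsilon^{-1/2}$.

A gap of length $g$ has *capacity* $n=\lfloor g/\bar s\rfloor$ and *slack* $g-n\bar s$. It is *tight* if $n\ge1$ and its slack is at most $r(n+1)$. It is *short* if $g\le L\bar s$. Mark a short, tight gap at the first time $t$ at which it meets $[t,t+h]$, unless it lies inside a gap marked earlier. Gaps only shrink, so marked gaps are disjoint.

*Many gaps are marked.* Call a link *regular* if every block of consecutive links containing it has mean length at most $r$. The other links can be covered by blocks of mean length above $r$, with no link covered more than twice. By (4), their expected number is at most $2\varepsilon H/r+o(H)=\lambda H/10+o(H)$.

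On average, then, at least $0.7\lambda H-o(H)$ links are regular and join near demands. From each select the demand that arrived later. This selects at least $0.35\lambda H-o(H)$ distinct demands on average. Each of them arrived within distance $r$ of an already booked neighbor.

Suppose a selected demand arrives at $t$ and is not booked into a short gap. Then this neighbor either borders a long gap meeting $[t,t+h]$ or is the first or last demand in the calendar. There are at most $2h/(L\bar s)+6$ such demands at any time. The expected number of these cases is thus at most

$$\lambda H\pi r^2\big(2h/(L\bar s)+6\big)\le\lambda H/20.$$

Every other selected demand with $b_i\le H-L\bar s$ was booked into a short gap that finally holds some number $j\ge1$ of services and $j+1$ links. One of these links is regular, so their total length is at most $r(j+1)$. The capacity is at least $j$, so the gap is tight. The demand therefore lies in a marked gap. A marked gap holds at most $L$ demands, so for large $H$ at least $\lambda H/(4L)$ gaps are marked by time $H$ on average.

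*A marked gap may stay partly empty.* We follow a nested sequence of tight gaps, starting with the marked one. Suppose a booking splits the current gap, of capacity $n$, into parts of capacities $n_1$ and $n_2$.

If $n_1+n_2<n-1$, at least $\bar s$ units of the marked gap can never be used for service, and we stop. Otherwise the two slacks add up to the old slack, and $(n_1+1)+(n_2+1)=n+1$. One part then has slack at most $r(n_i+1)$. If this part has capacity zero, the new demand is within distance $r$ of a demand bordering the current gap. If not, the part is tight, and we follow it.

The marked gap ends within time $h+L\bar s\le2h$ of being marked. With conditional probability at least $e^{-4\pi\lambda r^2h}$, no arrival in this period falls within $r$ of the two current bordering demands. In that case we either stop or end with an unfilled tight gap. Either way the marked gap contains at least $\bar s$ units without service.

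Summing over the marked gaps and applying (4) at time $H+2h$ gives

$$\varepsilon\ge\frac{\lambda\bar s}{4L}\,e^{-4\pi\lambda r^2h}.$$

Thus $4\pi\lambda r^2h\ge\frac12\log(1/\varepsilon)-C$, which is the desired bound.

**Theorem 3** *If durations are constant, every exact policy has $T\ge c\,\varepsilon^{-2}\log(1/\varepsilon)$.*

## 4 Policies That Attain the Bounds

### 4.1 The Home Strip Policy

Assume that durations are hidden and have finite variance. The vehicle will follow a periodic timetable. It corrects its clock by varying the number of jobs it does in a thin strip next to the depot.

Fix $\delta>0$ and a large number $\Lambda$, to be chosen below. In this subsection $\varepsilon$ is small in terms of $\delta$ and $\Lambda$, and the constants $C$ depend on neither. Put

$$\tau=\frac\Lambda\varepsilon,\quad K=\lceil\sqrt\tau\rceil,\quad\alpha=\frac{3K}{\lambda\tau},\quad\Theta=\tau^{5/4},\quad g=\Big\lceil\frac{(1+\delta)\beta\sqrt{\lambda\tau}}\Lambda\Big\rceil,\quad q=\lceil\tau^{1/4}\rceil.$$

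The depot is the origin, and the *home strip* is $[0,1]\times[0,\alpha]$. Divide the rest of the square into a $g\times g$ grid of districts. Divide each district into a $q\times q$ grid of cells, numbered so that consecutive cells are adjacent.

#### 4.1.1 The Timetable

The vehicle works in *days*. Day $n$ is planned to start at $n\tau$ and actually starts at $t_n=n\tau+L_n$, with $t_0=0$. Districts are assigned to days cyclically, so the timetable has period $P=g^2\tau$.

A demand outside the strip is assigned to the first day $n$ of its district with $n\tau-2\Theta\ge a_i$. If it lies in cell $j$, it is promised the time $n\tau+(j-1)\tau/q^2$. To make the first days like the others, the policy simulates arrivals in the districts before time zero and pretends to serve them.

Day $n$ has $k_n\in\{2K,4K\}$ *home slots* and consists of two parts.

1. The vehicle drives along the bottom edge and back. Each slot takes $2\alpha$ units for a side trip, plus one service. For an empty slot the vehicle idles for $2\alpha$ plus an independent sample from $F$.
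2. The vehicle takes 2 time units to reach its district. In each cell it follows a shortest tour from the center through the assigned demands, and then takes time $1/(gq)$ to move on. It takes 2 units to return to the depot.

The number $N_j$ of demands in cell $j$ is Poisson with mean $\mu=\lambda\tau(1-\alpha)/q^2$, which has order $\sqrt\tau$. The times $Z_j$ spent on the cells are i.i.d. A cell tour has length at most $2(N_j+1)/(gq)$, so

$$\operatorname{Var}Z_j\le C\mu,\qquad E[N_jZ_j]\le C\mu^2.\tag{7}$$

The expected travel in all the cells of a day is at most $(\beta+o(1))\sqrt{\lambda\tau}/g\le\Lambda/(1+\delta)+o(1)$.

Write $s'=\bar s+2\alpha$ and define $k^*$ by $6+s'k^*+q^2EZ_1=\tau$. Since $\tau-\rho(1-\alpha)\tau=\Lambda+3K\bar s$ and $K\alpha\le C$,

$$\frac{\delta\Lambda}{1+\delta}-C\le s'(k^*-3K)\le\Lambda.\tag{8}$$

The work of day $n$ takes time $\tau+u_n+\xi_n$, where $u_n=s'(k_n-k^*)$. By (8), $u_n$ is negative for $2K$ slots and positive for $4K$ slots, and $\bar sK/2\le|u_n|\le2\bar sK$.

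Let $\mathcal G_n$ be generated by the work of the days before $n$ and by the strip arrivals up to $t_n$. The number $k_n$ chosen below is $\mathcal G_n$-measurable, so

$$E[\xi_n\mid\mathcal G_n]=0,\qquad E[\xi_n^2\mid\mathcal G_n]\le C\tau.$$

#### 4.1.2 Correcting the Clock

Every day has $2K$ *standard* slots, and $k_0=2K$. Let $V_n=L_n+u_n$ be the predicted lateness at the end of day $n$. If $V_n\le0$, then at time $t_n$ we open $2K$ *extra* slots on day $n+1$.

A strip demand arriving in $(t_n,t_{n+1}]$ takes one of these extra slots if one is free. Otherwise it takes the first free standard slot after day $n$. If its slot is on day $n'$, it is promised $\max(n'\tau,a_i)$.

At the end of day $n$ the vehicle idles, if necessary, until $V_{n+1}\ge-\Theta$. This ensures $t_n\ge n\tau-2\Theta$, so all demands assigned to a day have arrived when it begins. We have

$$V_{n+1}=\max(V_n+u_{n+1}+\xi_n,-\Theta),\qquad u_{n+1}V_n\le-\tfrac12\bar sK|V_n|.$$

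Consequently $EV_{n+1}^2\le EV_n^2-\bar sK\,E|V_n|+C\tau$. Writing $\operatorname{avg}$ for the upper limit of averages over days, we obtain

$$\operatorname{avg}E|V_n|\le C\sqrt\tau,\qquad\operatorname{avg}E|L_n|\le C\sqrt\tau,\qquad EL_n^2\le C\tau(n+1).\tag{9}$$

It remains to control the backlog in the strip. Let $A_n$ count the strip arrivals in $(t_n,t_{n+1}]$. Empty slots are padded, so the times $t_n$ are independent of these arrivals. The idle time at the end of day $n$ is at most $|u_{n+1}+\xi_n|$, so $t_{n+1}-t_n-\tau$ has conditional second moment at most $C\tau$. Since $\lambda\alpha=3K/\tau$,

$$E[A_n\mid\mathcal G_n]\le3K+C,\qquad E[(A_n-3K)^2\mid\mathcal G_n]\le CK.$$

Put $\hat A_n=\max(A_n,2K)$. Then $\hat A_n\le A_n+(A_n-3K)^2/(4K)$, so $E[\hat A_n\mid\mathcal G_n]\le3K+C$. By (8), we can fix $\Lambda$ so that this is at most $k^*-2$.

The number of standard slots after day $n$ that are booked at time $t_n$ is at most $B_n$, where

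$$B_0=0,\qquad B_{n+1}=(B_n+\hat A_n-k_{n+1})^+=B_n+\hat A_n-k_{n+1}+U_n.$$

Here $0\le U_n\le2K$ and $U_nB_{n+1}=0$.

The correction converts lateness into backlog and back, so we study their sum. Let

$$\psi(v)=\int_{-\infty}^v\min\{1,(1+y/\Theta)^+\}\,dy,\qquad Q_n=B_n+\psi(V_n)/s'.$$

The function $\psi$ vanishes below $-\Theta$, so $\psi(V_{n+1})=\psi(V_n+u_{n+1}+\xi_n)$. Its derivative lies in $[0,1]$, equals 1 on $[0,\infty)$, and has Lipschitz constant $1/\Theta$. As $u_{n+1}>0$ when $V_n\le0$, we have $\psi'(V_n)u_{n+1}\le u_{n+1}$. Therefore

$$E[\psi(V_{n+1})-\psi(V_n)\mid\mathcal G_n]\le u_{n+1}+C\tau/\Theta.$$

Since $k_{n+1}=k^*+u_{n+1}/s'$, it follows that $Q_{n+1}-U_n=Q_n+\zeta_n$, where $E[\zeta_n\mid\mathcal G_n]\le-1$ and $E\zeta_n^2\le C\tau$. Square this identity and use $U_nQ_{n+1}\le CK(\Theta+|V_{n+1}|)$. Summing over $n$ and applying (9) gives

$$\operatorname{avg}EB_n\le\operatorname{avg}EQ_n\le C\tau^{7/4}.\tag{10}$$

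#### 4.1.3 Performance

On day $n$, the error of a demand in cell $j$ is at most

$$|L_n|+(\text{length of part 1})+2+\Big|\sum_{l<j}Z_l-\frac{(j-1)\tau}{q^2}\Big|+Z_j.$$

Only the last term depends on $N_j$. Also $|q^2EZ_1-\tau|\le C\sqrt\tau$. The error of a strip demand is at most the sum of the first two terms. By (7), the expected total error of day $n$ is thus at most $C\tau(E|L_n|+\sqrt\tau)$.

For large $H$, a demand arriving by $H$ can be booked for a day $n>3H/\tau$ only if more than $1.2Kn$ strip demands arrive by $H$. Their mean number is less than $Kn$, so this event has probability exponentially small in $n$. By Cauchy–Schwarz and the last bound in (9), these days are negligible. Summing over the other days gives $D\le C\sqrt\tau$.

Outside the strip, $p_i-a_i$ averages at most $P/2+2\Theta+\tau$. For a strip demand arriving on day $n$,

$$p_i-a_i\le\Big(1+\frac{B_n+A_n}{2K}\Big)\tau+|L_n|.$$

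The expected sum of these over the day is at most $C\tau(K+EB_n)+CK\,E|L_n|$. By (9) and (10),

$$T\le\frac P2+C\tau^{7/4}=\big((1+\delta)^2+o(1)\big)\frac{\beta^2\lambda}{2\varepsilon^2}.$$

Since $\delta$ was arbitrary, we have the following counterpart of Theorem 1.

**Theorem 4** *Suppose durations are hidden and have finite variance. For every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$ and $F$, such that for all sufficiently small $\varepsilon$ a home strip policy has*

$$D\le C_\delta\,\varepsilon^{-1/2}\qquad\text{and}\qquad T\le(1+\delta)\frac{\beta^2\lambda}{2\varepsilon^2}.$$

The leading constant in $T$ is that of the policies in [11, 18], which promise nothing.

### 4.2 Bin Policies for Exact Appointments

Now let durations be revealed and have an exponential moment. We first build a calendar that is common to both cases, and then supply the rules that distinguish them.

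#### 4.2.1 The Calendar

Let $m$ be the least power of two with $m\ge16/(\bar s\varepsilon)$, and divide the square into $M=m^2$ square cells. One cell center serves as the depot.

A *bin* is an interval of future time during which the vehicle is based at the center of a cell. Its *room* is the part not yet booked. A demand of that cell uses the first $\hat s_i=s_i+2/m$ units of the room, which covers the round trip from the center. It is promised the time $1/m$ after these units begin. We call $\hat s_i$ its *size*.

Given a parameter $k$, divide time into *frames* of length $P=kM$. At time $nP$, when frame $n$ begins, do the following.

1. In each cell, let $r$ be the room of the bin created one frame earlier. If $k/4\le r\le3k/4$, this bin becomes the *old bin*. Otherwise write off its room and put $r=0$. Initially $r=0$.
2. Create in each cell a *new bin* of length $3k/2-r$.
3. Append to the calendar a tour of the cell centers, of length $m$, that stops at each center for its new bin. The tour starts at the end of the calendar or at time $(n+3)P$, whichever is later.

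Color each arrival independently, blue with probability $0.9$ and red otherwise. A blue demand is offered to the old bin of its cell. When the old bin is *finished*, it accepts nothing further, and its remaining room is a *hole*. Holes formed in frame $n$ are offered the red demands of frame $n+1$, and each takes at most one. The room of an unfinished old bin is written off at the end of the frame.

A demand that is not accepted in these ways goes into the new bin of its cell. If it does not fit there, it *overflows*: a round trip from the depot, of length $s_i+3$, is appended to the calendar.

All bookings into a bin created at $nP$ are made before $(n+3)P$, so every promise is kept. The *waste* of a hole is its length minus the duration of the demand it takes, if any. We require two properties of the acceptance rules, conditionally on any history at the start of a frame.

**(A)** Each old bin is finished during the frame with probability at least $1-e^{-ck}$, and holes have length at most $C$.

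**(B)** The holes formed during the frame have expected total waste at most $\varepsilon P/8$.

We claim that if (A) and (B) hold and $k\ge\Lambda\log(1/\varepsilon)$, for a large enough constant $\Lambda$, then

$$T\le CP\le Ck\,\varepsilon^{-2}.\tag{11}$$

Say that a cell *fails* in a frame if its old bin is left unfinished, or its arrivals have total size above $1.1k$, or its blue arrivals have total size below $0.8k$. The mean total size is $k(\rho+2\lambda/m)$, which lies between $\rho k$ and $(1-7\varepsilon/8)k$. By (A) and Chernoff's bound, failure has conditional probability at most $e^{-ck}$.

If the cell does not fail, the size offered to its new bin is at most $1.1k-r+C$, so nothing overflows. The final room of the new bin lies in $[0.4k-C,\,0.7k]$, so nothing is written off.

Let $X_n$ be the sum of the room written off at the end of frame $n$, three times the number of its overflows, and the waste of the holes formed in it. A failing cell with $N$ arrivals contributes at most $3k/2+3N$ to the first two terms. By Cauchy–Schwarz, their total has second moment at most $CP^2e^{-ck}\le(\varepsilon P/8)^2$. The third term is at most $P$. With (B), conditionally on the history at time $nP$,

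$$EX_n\le\varepsilon P/4,\qquad EX_n^2\le\varepsilon P^2.\tag{12}$$

Let $A_n$ be the total size arriving in frame $n$, and let $O_n$ be the time appended for its overflows. Let $S_n$ be the total length of the bins created at $nP$. Each cell is restored to a total room of $3k/2$. Thus $S_{n+1}$ equals the size booked into old and new bins in frame $n$, plus the holes formed, plus the room written off. Each hole in turn consists of its waste and the duration of a demand from the next frame, if it takes one. Therefore

$$\sum_{i=l}^{n-1}(O_i+S_{i+1})\le P+\sum_{i=l}^{n-1}(A_i+X_i),$$

where the term $P$ covers the holes filled in frame $n$.

Let $e_n$ be the end of the calendar just after step 3 at time $nP$. Then

$$e_{n+1}=\max\{e_n+O_n,(n+4)P\}+S_{n+1}+m,$$

and $S_n+m\le2P$. Going back to the last tour that started at its earliest permitted time gives

$$e_n-nP\le6P+\max_{l\le n}\sum_{i=l}^{n-1}\Big[\big(A_i+m-P+\tfrac12\varepsilon P\big)+\big(X_i-\tfrac12\varepsilon P\big)\Big].$$

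The first terms in the brackets are i.i.d., with mean at most $-\varepsilon P/4$ and second moment at most $CP+\varepsilon^2P^2$. The variable $X_i$ is determined by time $(i+2)P$. We can therefore apply (1) three times: to the first terms, and, using (12), to the second terms with $i$ even and with $i$ odd. It follows that $E(e_n-nP)$ averages at most $CP$ over the frames.

A demand of frame $n$ is completed by time $e_n+O_n$. Here $e_n$ is independent of the arrivals of the frame, and $O_n$ is at most the sum of $s_i+3$ over them. Their expected total system time is thus at most $\lambda P\,E(e_n-nP)+CP^2$. This proves (11).

#### 4.2.2 The Policy for Constant Durations

Choose $k$ between $\Lambda\log(1/\varepsilon)$ and $2\Lambda\log(1/\varepsilon)$ so that $3k/2$ is a multiple of the common size. Every room is then a multiple of this size. The old bin accepts blue demands until it is full, at which point it is finished, so all holes have length zero.

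The bin fills whenever the blue arrivals have total size at least $0.8k$. Thus (A) and (B) hold, and (11) matches Theorem 3.

**Theorem 5** *If durations are constant, there is an exact policy with $T\le C\varepsilon^{-2}\log(1/\varepsilon)$.*

#### 4.2.3 The Policy for a Regular Density

Suppose the density is at most $\bar f$ everywhere and at least $f_0>0$ on $[s_0-3\eta,s_0+3\eta]$, where $0<\eta\le1$. Sizes then have density at least $f_0$ on $[s_0-2\eta,s_0+2\eta]$. Take $k=\Lambda\varepsilon^{-1/4}$ with $\Lambda\ge1$.

*The rule for old bins.* We steer the room toward a length that a single demand can fill. Let

$$I_j=[\,j(s_0-\eta),\;j(s_0+\eta)\,],$$

and fix $J\ge2$ with $E[s_i;\,s_i\le(2J-1)\eta]\ge0.99\bar s$.

In a first phase, the old bin accepts each blue demand that leaves room at least $J(s_0-\eta)$. This continues until the room lies in $I_J$. Then, for $j=J,\dots,2$ in turn, it accepts the first blue demand that leaves room in $I_{j-1}$. After that it is finished.

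During the first phase, every blue demand of size at most $2J\eta$ is accepted. In the first nine tenths of the frame these demands have mean total size at least $0.8\rho k$, while the room is at most $0.75k$. The phase therefore ends by then with probability at least $1-e^{-ck}$.

When the room is in $I_j$, the acceptable sizes form an interval of length at least $2\eta$ that contains a point within $\eta$ of $s_0$. A blue demand is therefore acceptable with probability at least $f_0\eta$. So the last tenth of the frame suffices for the remaining $J-1$ steps with probability at least $1-e^{-ck}$. This proves (A).

The last accepted size has conditional density at most $\bar f/(f_0\eta)$. Hence, given the history at the start of the frame, a cell produces a hole with length in a given interval of width $y$ with probability at most $Cy$. These events depend only on the blue arrivals of the cell. They are independent across cells and independent of the red arrivals.

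*The rule for holes.* We match holes to red demands with a tolerance that grows as the frame passes. Let $\delta_1$ be the least integer power of two that is at least $P^{-1/3}$, and note that $\delta_1\ge1/m$. Put $\delta_j=2^{j-1}\delta_1$, and let $j^*$ be the last $j$ with $\delta_j\le\eta/5$. In the frame after the holes are formed, run stages $j=1,\dots,j^*$, where stage $j$ lasts $P/(2j^2)$.

In stage $j$, a *class* consists of a square of the grid of side $\delta_j$ together with an integer $l$. A hole belongs to the class if its cell lies in the square and its length lies in $[l\delta_j,(l+1)\delta_j)$. A red demand belongs to the class if it arrives in the square with duration in $[(l-4)\delta_j,(l-3)\delta_j)$.

A red demand is booked into an open hole of its class whenever there is one. It is promised the start of the hole plus the travel time from the center. The round trip is shorter than $3\delta_j$, so the demand fits, and the waste is at most $5\delta_j$.

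Fix a class that can contain holes. The number $R$ of its holes, open or not, is a sum of independent Bernoulli variables with $ER\le CM\delta_j^3$. The number $N$ of its red demands during the stage is independent of $R$. It is Poisson with mean at least

$$\mu_j=\frac{\lambda f_0P\delta_j^3}{20j^2}\ge\frac{c\,8^j}{j^2}.$$

Since $P/M=k\ge\varepsilon^{-1/4}$ and $j\le C\log(1/\varepsilon)$, we have $ER\le\mu_j/4$.

At most $(R-N)^+\le(2^R-1)2^{-N}$ holes of the class remain open after the stage. The expectation of this bound is at most

$$(e^{ER}-1)e^{-\mu_j/2}\le ER\cdot e^{-\mu_j/4}.$$

Summing over classes, at most $Me^{-\mu_j/4}$ holes survive stage $j$ on average. A hole that survives all stages wastes at most $s_0+\eta\le C\delta_{j^*}$. The expected total waste is therefore at most

$$CM\delta_1\Big(1+\sum_{j\ge1}2^je^{-c8^j/j^2}\Big)\le CMP^{-1/3}\le CM\varepsilon^{3/4}.$$

Since $\varepsilon P/8=\Lambda M\varepsilon^{3/4}/8$, property (B) holds when $\Lambda$ is large. Now (11) matches Theorem 2.

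**Theorem 6** *Suppose durations are revealed and have an exponential moment and a bounded density that is bounded away from zero on some interval. Then there is an exact policy with $T\le C\varepsilon^{-9/4}$.*

## 5 Concluding Remarks

The insensitivity of the DTRP to the service time distribution depends on the freedom to schedule a demand long after it arrives. When a time must be named at once, hidden variability forces a mean error of order $(1-\rho)^{-1/2}$, although it leaves the order of the wait unchanged. Exact appointments increase the wait by a logarithmic factor for constant durations, and by a factor of order $(1-\rho)^{-1/4}$ for a regular density.

The policies suggest two operating rules. A dispatcher facing uncertain durations should keep a small area near the depot whose customers can be booked at short notice. A dispatcher offering exact times should fill blocks of the calendar from small neighborhoods, and search a wider area only for the last job of each block.

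Our results give orders of growth and not optimal constants. They concern one vehicle and uniform demand, and they assume that customers accept the time offered. For revealed durations we have not determined how the optimal system time falls to order $(1-\rho)^{-2}$ as a growing error is tolerated. That tradeoff, fleets of vehicles, and customers who choose among several offered times remain open.
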